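# Optimal Stopping under Partial Observation: Limits of Value Iteration on the State-Observation Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-value iteration (NVI) approximates a partially observed stopping problem without filtering, by updating functions of the state and the observation. We determine the worst-case accuracy of methods of this kind. We consider all schemes that build functions of at most $r$ hidden states and $s$ observations from the model data, by finitely many pointwise operations, exact integrals and suprema. NVI has $r=s=2$.

For $r,s\ge2$ and horizon $T>s$, the best approximation factor for nonnegative rewards is exactly $T-s$. The best error for rewards in $[0,1]$ is exactly $\frac12(1-\frac1{T-s})$. Neither depends on $r$. The proof constructs two models that no such scheme can tell apart, although the observations almost determine a hidden parameter in one and are almost independent of it in the other. For bounded observation densities and a fixed horizon $T\ge s+2$, the best error lies between the orders $r^{-3/2}$ and $r^{-1}(\log r)^{2T}$. We apply the construction to American puts with hidden volatility and observed news.

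## I. Introduction

Numerical methods for optimal stopping under partial observation usually approximate the filter and then run dynamic programming on the resulting beliefs [12, 14]. Zhou [17] proposed to omit the filter from the offline computation. Following Hauskrecht [8], she interchanges maxima and integrals in the exact recursion until only functions on the state-observation space remain. The result, near-value iteration (NVI), lies between the unobservable MDP (UMDP) lower bound and the fast informed upper bound. Krale et al. [10] later tightened the upper bound by keeping more variables.

For nonnegative rewards and horizon $T$, the two bounds in [17] are within a factor $T$ of each other. One might hope to do much better with more functions per step, nonlinear corrections, or several copies of the hidden state. Hardness results for general partially observable decision processes [13] do not settle this, because they use actions that steer the system. Moreover, stopping problems admit approximation schemes that simulate from conditional laws given the observed history [1, 4]. In a finite model, the filter supplies those laws. The question is how much is lost by avoiding it.

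In this paper we answer the question for schemes that access states and observations through the model data, and handle at most $r$ states and $s$ observations at once. The number of steps and the pointwise operations are unrestricted. We show that the optimal worst-case factor is exactly $T-s$ for $r,s\ge2$ and $T>s$. With the variables that NVI uses, the factor $T$ can therefore be improved to $T-2$ and no further. The lower bound needs no complexity assumption. We also treat models with few hidden states, and models with bounded observation densities, where additional copies of the state do help.

The indistinguishability argument adapts the parity construction of Cai, Fürer and Immerman [3] and the bijection argument of Hella [9]. Such constructions give inapproximability results for constraint satisfaction in counting logic [2], and counting variables in tensor expressions is used to study graph neural networks [6]. We convert the parity difference into a difference in the information carried by a hidden Markov model. We then amplify it by threshold decoding and soft covering [7, 16]. We know of no earlier lower bound for this class of stopping algorithms.

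## II. Optimal Stopping under Partial Observation

A *model* $\mathcal M$ has a state space $\mathcal X$ and an observation space $\mathcal Y$, each with a $\sigma$-finite reference measure. The initial observation $Y_0=y_0$ is given, and
$$X_0\sim b_0,\qquad X_k\sim f(\cdot\mid X_{k-1}),\qquad Y_k\sim q(\cdot\mid X_k,Y_{k-1}),$$
where $b_0,f,q$ are densities. The rewards $g_0,\dots,g_T$ are bounded and nonnegative. The value is
$$V(\mathcal M)=\sup_\tau E[g_\tau(X_\tau,Y_\tau)],$$
where $\tau\le T$ ranges over the stopping times of the observation filtration $(\mathcal F_k^Y)$. This is the setting of [17], with general reference measures.

For fixed observations $y_{1:k}$, put
$$\ell_k(X)=\prod_{j=1}^kq(y_j\mid X_j,y_{j-1}),\qquad G_k(y_{1:k})=E[g_k(X_k,y_k)\ell_k(X)],$$
where the expectation is over the hidden chain. In unnormalized form, dynamic programming reads
$$U_T=G_T,\qquad U_k=\max\Big\{G_k,\int U_{k+1}\,dy_{k+1}\Big\},\qquad V=U_0.\tag{1}$$

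Let $P\alpha(x,y)=\iint\alpha(x',y')f(x'\mid x)q(y'\mid x',y)\,dx'dy'$. NVI replaces (1) by
$$\alpha_T=g_T,\qquad \alpha_k=\max\{Pg_{k+1},P\alpha_{k+1}\},$$
and returns $\widetilde V=\max\{G_0,\int b_0(x)\alpha_0(x,y_0)\,dx\}$.

By [17, Proposition 1], both $V$ and $\widetilde V$ lie between the UMDP bound $\underline V=\max_kE[g_k(X_k,Y_k)]$ and the fast informed bound $\overline V$. Bounding the maxima after date zero by sums gives $\overline V\le T\underline V$.

## III. Characterization of State-Observation Schemes

Throughout, $r,s\ge2$.

**Definition 1.** An *$(r,s)$-scheme* is a finite sequence of formulas, the same for all models with horizon $T$. Each formula defines a real function of at most $r$ state variables and $s$ observation variables, in one of three ways:

1. It is one of $b_0,f,q,g_k$, or the indicator that two variables are equal.
2. It is $\Phi(F_1,\dots,F_l)$, where $\Phi$ is a Borel function and the $F_i$ are earlier functions. Any variables of the appropriate kind, or $y_0$, may be substituted for their arguments.
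3. It is the integral or essential supremum of an earlier function over one variable. An undefined or infinite result is replaced by zero.

The last function has no variables. Its value $A(\mathcal M)$ is the output.

NVI, UMDP, QMDP and the fast informed bound are $(2,2)$-schemes. Lookahead of fixed depth, bounds that reveal the state after a fixed delay, and dynamic programming over a fixed number of particles have $r$ and $s$ independent of $T$. The exact recursion (1) is a $(2,T)$-scheme. Integrals are exact, so our results concern the error that remains after a mesh such as that of [17] has converged.

We next describe pairs of models on which all schemes agree. Fix integers $p\ge2$ and $m$, and a finite set of *blocks*. An *array* assigns a bit to every triple $(\beta,i,j)$ consisting of a block, a row $i\le p$ and a column $j\le m$. Bits are added modulo two. A vector is *odd* if its sum is one.

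**Definition 2.** Models $\mathcal M^t$, $t=0,1$, form a *parity pair* if they have the following structure.

- A state is $x=(\lambda,a)$. The *label* $\lambda$ selects at most one row in each block. For each selected row $(\beta,i)$, the component $a$ contains an odd vector $(a_{\beta,i,j})_{j\le m}$, called a *share*.
- An observation is $y=(\mu,c)$. The label $\mu$ selects at most one column $j$. If it selects one, then $c=(c_{\beta,i})$ satisfies
$$\sum_{i=1}^pc_{\beta,i}=t\,\mathbf 1\{j=m\}\quad\text{for every block }\beta.\tag{2}$$
Otherwise $c$ is empty. The observation $y_0$ selects no column.
- Each reference measure is a measure on labels times counting measure on the bits. The label spaces and their measures do not depend on $t$.
- The data have the same formulas in both models. The functions $b_0$ and $g_k$ depend only on labels. The density $f(x'\mid x)$ depends only on labels and on $a+a'$ in rows selected by both states. The density $q(y'\mid x',y)$ depends only on labels and on the bits $c'_{\beta,i}+a'_{\beta,i,j}$, for rows selected by $x'$ and the column selected by $y'$.

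Labels may be continuous. In particular, a finite pair becomes a pair with Lebesgue densities when each point is replaced by an interval and the position in that interval is added to the label.

The two models differ by one parity in each block. The following lemma says that a scheme must handle all the rows or all the columns at once to detect this. Its proof, and the other proofs not given in the text, are in the Appendix.

**Lemma 1.** *If $p>r$ and $m>s$, every $(r,s)$-scheme has the same output on the two models of a parity pair. This remains true if the scheme may also use arbitrary measurable functions of the labels.*

This difference can nevertheless decide whether the observations are informative.

**Theorem 1.** *Let $\mathcal M$ have horizon $T>s$, and let $\Theta$ be a finite-valued function of $X_0$. Let $V^\Theta$ be the value when $\Theta$ is announced at date $s+1$. For every $\varepsilon>0$, one can append finite-valued components to the states and observations to obtain a parity pair with $p=r+1$, $m=s+1$ and*
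$$V(\mathcal M^0)\ge V^\Theta-\varepsilon,\qquad V(\mathcal M^1)\le V(\mathcal M)+\varepsilon.$$
*The original process and rewards are unchanged. Given $\Theta$, the appended components are independent of the original process.*

## IV. Limits of Near-Value Iteration

The *factor* of a scheme on a class of models is the infimum of the numbers $C$ for which some $c>0$ satisfies $cV\le A\le cCV$ throughout the class. Its *error* is the supremum of $|A-V|$ over the models in the class with rewards in $[0,1]$.

If a scheme has the same output on two models, its factor is at least the ratio of their values. If their rewards lie in $[0,1]$, its error is at least half the difference.

**Theorem 2.** *Let $T>s$. On the class of all models, the smallest factor of an $(r,s)$-scheme is $T-s$, and the smallest error is*
$$\frac12\Big(1-\frac1{T-s}\Big).$$
*Both are attained with two state variables. Both lower bounds hold already for finite models.*

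*Proof.* Put $N=T-s$. For the lower bounds, let the state be a constant $\Theta$, uniform on $\{s+1,\dots,T\}$. Let the observations be constant, and set $g_k=\mathbf 1\{\Theta=k\}$. Then $V=1/N$ and $V^\Theta=1$. Theorem 1 and Lemma 1 give two finite models with equal outputs, whose values are at least $1-\varepsilon$ and at most $1/N+\varepsilon$. Let $\varepsilon\to0$.

For the upper bounds, let $V^{(s)}$ be the best value among $\mathcal F_s^Y$-measurable stopping times. Starting from $\bar b_0=b_0$, compute for $k\le s$
$$\bar b_k(x',y_{1:k})=q(y_k\mid x',y_{k-1})\int f(x'\mid x)\bar b_{k-1}(x,y_{1:k-1})\,dx.$$
Then $G_k=\int\bar b_kg_k\,dx$. Run (1) backward from date $s$, with terminal function
$$\max_{s\le l\le T}\int\bar b_s(x,y_{1:s})\,(P^{l-s}g_l)(x,y_s)\,dx.$$
This is a $(2,s)$-scheme with output $V^{(s)}$.

Given a stopping time $\tau$ and a date $l>s$, let $\tau_l$ equal $\tau$ on $\{\tau\le s\}$ and $l$ otherwise. Each $\tau_l$ is an $\mathcal F_s^Y$-measurable stopping time. The reward at $\tau$ is at most the sum of the rewards at $\tau_{s+1},\dots,\tau_T$. Hence
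$$V^{(s)}\le V\le NV^{(s)}.$$
For rewards in $[0,1]$, it follows that $0\le V-V^{(s)}\le1-1/N$. The output $V^{(s)}+\frac12(1-1/N)$ therefore has the stated error. ∎

The obstruction also affects the induced policy. In the pair just used, change the reward at date zero to $\frac12(1+1/N)$. Any initial decision computed by a scheme is the same in both models. In one of them it loses at least $\frac12(1-1/N)-\varepsilon$, even if all later decisions are optimal.

Definition 1 does not give a scheme the coordinates of its points. Access to them, for example through a fixed list of continuous basis functions, does not change the answer when the operations are continuous.

**Proposition 1.** *Let $\mathcal X=\mathcal Y=[0,1]$ with Lebesgue measure. In Definition 1, replace the equality indicators by the coordinate functions $x$ and $y$, and require every $\Phi$ to be continuous. The smallest factor and error are still those of Theorem 2.*

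The models in Theorem 1 are large. The next result shows that a factor linear in $T$ persists when the number of states is fixed. Here finite state spaces carry counting measure.

**Theorem 3.**

*(a) Let $n=(s+1)(1+2^s(r+1))$ and $R=\lfloor T/(s+1)\rfloor$. On models with $n$ hidden states, every $(r,s)$-scheme has factor at least $2^{1-r}R/(r+1)$. For $0<\varepsilon<1/2$, its error is at least $1/2-\varepsilon$ whenever*
$$R\ge2^{r-1}(r+1)\varepsilon^{-1}\log(1/\varepsilon).$$

*(b) For every $n\ge2$, $T$ and $\varepsilon>0$, some $(n,2)$-scheme has error at most $\varepsilon$ on models with $n$ hidden states.*

Part (b) is the familiar belief-grid method [11], written as a scheme. For $s=2$, part (a) uses $n=12r+15$ states. Thus an error below any fixed constant less than $1/2$, at all horizons, requires a number of state variables proportional to $n$. This is the order of the dimension of the belief space.

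Additional state variables do help when each observation carries a bounded amount of information and the horizon is fixed.

**Theorem 4.** *Let $\Lambda>1$ and $T\ge s+2$. Consider the models in which the reference measure on $\mathcal Y$ is a probability measure and $q\le\Lambda$. The infimum $e(r)$ of the errors of $(r,s)$-schemes on this class satisfies*
$$c\,r^{-3/2}\le e(r)\le C\,\frac{(\log r)^{2T}}r.$$
*Here $c>0$ depends only on $s,\Lambda$, and $C$ depends only on $T,\Lambda$. The upper bound uses two observation variables.*

The upper bound does not depend on the dimension of either space. It combines polynomial approximation with a multilevel decomposition. A similar decomposition gives a nearly linear dependence on inverse accuracy in quantum algorithms for nested expectations [15].

## V. Application: American Option Pricing under Stochastic Volatility

Fix a strike $K$, an interest rate $\rho>0$ and a time step $\Delta$, and write $K_k=Ke^{-\rho\Delta k}$. Consider markets in which the discounted stock price satisfies
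$$\widetilde S_k=\widetilde S_{k-1}\exp\big(\sigma_k\sqrt\Delta\,W_k-\sigma_k^2\Delta/2\big).$$
The volatility $\sigma_k$ is a positive function of a hidden Markov chain. The holder observes the price and a finite-valued news signal. The $W_k$ are independent standard normal variables, independent of the chain and the news. The put pays $(K_k-\widetilde S_k)^+$ in discounted terms. The initial price, the chain and the news distribution are arbitrary.

**Proposition 2.** *Suppose $T\ge s+2$ and $K_T>K/2$. Let $e^*$ be the infimum, over $(r,s)$-schemes, of the worst absolute pricing error in these markets. Then*
$$\Big(2-\frac K{K_T}\Big)\frac{K_{s+1}-K_T}2\le e^*\le\frac{K_{s+1}-K_T}2.$$

*Proof.* For $k>s$,
$$(K_k-\widetilde S_k)^+\le K_{s+1}-K_T+(K_T-\widetilde S_k)^+,$$
and the last term is a submartingale. Postponing every exercise after date $s$ to maturity therefore loses at most $K_{s+1}-K_T$. Hence the output $V^{(s)}+\frac12(K_{s+1}-K_T)$ achieves the upper bound.

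For the lower bound, let $\widetilde S_0=K_T$. Let $\Theta\in\{0,1\}$ equal one with probability $\pi=K/K_T-1$. The hidden state consists of $\Theta$ and a clock. Set $\sigma_k=\eta$, except that $\sigma_T=1/\eta$ when $\Theta=1$.

As $\eta\to0$, the rewards converge in $L^1$ to $K_k-K_T$ for $k<T$, and to $K_T\mathbf 1\{\Theta=1\}$ at maturity. Prices before maturity are independent of $\Theta$, so
$$V\le\max\{K-K_T,\pi K_T\}+o(1)=K-K_T+o(1).$$
A holder who learns $\Theta$ at date $s+1$ can exercise then if $\Theta=0$, and wait until maturity otherwise. Thus
$$V^\Theta\ge K-K_T+(1-\pi)(K_{s+1}-K_T)-o(1).$$
Apply Theorem 1, with the appended observations as the news, and then Lemma 1. ∎

The ratio of the two bounds tends to one as $\rho\Delta T\to0$. Table I evaluates them for $s=2$ and the contract parameters of [17]: $K=100$, $\rho=0.05$ and $\Delta=0.1$. The prices are the limiting bounds for the two markets constructed above. They do not refer to the mean-reverting volatility model of [17].

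**TABLE I. Put prices in two indistinguishable markets (rounded)**

| $T$ | Lower price, at most | Higher price, at least | Bounds on $e^*$ |
|---|---|---|---|
| 5 | 2.47 | 3.42 | 0.478 to 0.490 |
| 10 | 4.88 | 8.09 | 1.607 to 1.694 |
| 15 | 7.23 | 12.52 | 2.645 to 2.868 |

## VI. Conclusion

Among the schemes of Definition 1, exact lookahead for $s$ steps followed by the UMDP bound is optimal in the worst case. Each additional observation variable lowers the factor by exactly one. Additional state variables do not lower it, although they give convergence when the observation density is bounded and the horizon is fixed. We have not determined the exponent of that convergence, which lies between $1$ and $3/2$.

These are worst-case results. They do not exclude good performance of NVI on a particular model, and they do not apply to algorithms that run the full filter along simulated observation paths.

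## VII. Appendix

### VII-A Proof for Lemma 1

Call an array $d$ a *shift* if, in every block, column $j$ has sum $\mathbf 1\{j=m\}$ and exactly one row is odd. Shifts exist: put a single one in the last column of each block.

For an observation $y$, let $y+d$ result from adding the selected column of $d$ to its bits. This is a measure-preserving bijection from the observations of $\mathcal M^0$ to those of $\mathcal M^1$, and it fixes $y_0$.

Say that $d$ *avoids* a state $x$ if every row selected by $x$ is even in $d$. Adding those rows to the shares then gives another state, denoted by $x+d$.

Let $F^t$ be a function computed by the scheme in $\mathcal M^t$. We prove by induction that
$$F^0(\mathbf x,\mathbf y)=F^1(\mathbf x+d,\mathbf y+d)\tag{3}$$
whenever the shift $d$ avoids all the states in the tuple $\mathbf x$.

A shift preserves labels, equalities, and the sums of bits on which $f$ and $q$ depend. Hence (3) holds for the initial functions and for all functions of labels. It is preserved by substitution and pointwise operations. It is also preserved when an observation variable is eliminated, by the bijection above.

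Suppose a state variable is eliminated. Fix the remaining arguments $\mathbf x,\mathbf y$ and a shift $d$ that avoids $\mathbf x$. Since $m>s$, some column $j$ is not selected by any entry of $\mathbf y$.

For each label $\lambda$ of the eliminated variable, modify $d$ as follows. Consider a block whose odd row $i$ is selected by $\lambda$. Since $p>r$, this block has a row $i'$ selected neither by $\lambda$ nor by $\mathbf x$. Flip the entries $(i,j)$ and $(i',j)$. This preserves the column sums and moves the odd row to $i'$. Doing so in every such block gives a shift $d^\lambda$ that avoids $\mathbf x$ and every state with label $\lambda$.

The changed entries lie outside the rows selected by $\mathbf x$ and the columns selected by $\mathbf y$. The induction hypothesis therefore gives
$$F^0(\mathbf x,(\lambda,a),\mathbf y)=F^1(\mathbf x+d,(\lambda,a)+d^\lambda,\mathbf y+d).$$
We may let $d^\lambda$ depend on $\lambda$ only through its selected rows. Then $(\lambda,a)\mapsto(\lambda,a)+d^\lambda$ is a measure-preserving bijection of $\mathcal X$. Integrals and essential suprema over this variable thus satisfy (3).

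For the last function, (3) states that the outputs agree. ∎

### VII-B Proof for Theorem 1

Take $p=r+1$ and $m=s+1$.

*Reading an array.* Given a state, to *read column $j$* is to draw $c$ uniformly subject to (2) and to $c_{\beta,i}=a_{\beta,i,j}$ in the selected rows. This observation density has the form required by Definition 2.

Let $Q_t$ be the uniform law on arrays whose columns satisfy (2). Fix the selected rows, draw their shares independently and uniformly, and read all $m$ columns. For each selected row, conditioning its $m$ entries contributes a factor $2^m$, and each share has probability $2^{1-m}$. The resulting array therefore has density
$$\prod_{\text{selected rows}}2\cdot\mathbf 1\{\text{the row is odd}\}\tag{4}$$
with respect to $Q_t$.

Let $B$ be the number of odd rows in a block. If its selected row is chosen uniformly, the block has density $Z=2B/p$. Under $Q_t$ the blocks are independent, and the row parities of a block are uniform subject to having sum $t$. Thus
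$$Q_t(B=b)=2^{1-p}\binom pb\quad\text{for }b\equiv t\pmod2.\tag{5}$$

*An information gap.* Put $h_t=E_{Q_t}[Z\log Z]$ and $\varphi(b)=(2b/p)\log(2b/p)$, with $\varphi(0)=0$. By (5) and the mean value theorem for finite differences, some $\xi\in(0,p)$ satisfies
$$
\begin{aligned}
h_0-h_1&=2^{1-p}\sum_{b=0}^p(-1)^b\binom pb\varphi(b)\\
&=2^{1-p}(-1)^p\varphi^{(p)}(\xi)=\frac{2^{2-p}(p-2)!}{p\,\xi^{p-1}}>0.
\end{aligned}
$$
Choose $h_1<\gamma_1<\gamma<\gamma_0<h_0$. For a large integer $R$, put $M=\lceil e^{R\gamma}\rceil$.

*The two models.* Suppose $\Theta$ takes $N$ values. For each value $\theta$, create $M$ *branches* $w=(\theta,l)$, $l\le M$. Give each branch $R$ blocks of its own.

At date zero, draw $l$ uniformly. Select one row uniformly and independently in each block of the branch $(\Theta,l)$, and draw uniform shares for these rows. Append the branch, rows and shares to the state, where they remain fixed. Also append a clock that counts from zero and stops at $m+1$. At dates $j=1,\dots,m$, append a reading of column $j$ to the observation.

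Treat everything except the shares and column bits as part of the labels. The two choices of $t$ then give a parity pair with the required conditional independence. Given the branch $w$, the array has density
$$L_w=\prod_{\beta\text{ in branch }w}Z_\beta$$
with respect to $Q_t$. Call this conditional law $P_{t,w}$. Under it the blocks remain independent, and $R^{-1}\log L_w\to h_t$ in probability.

*The case $t=0$.* Estimate the branch by maximizing $L_w$. Under $P_{0,w}$, each $L_{w'}$ with $w'\ne w$ has mean one. By Markov's inequality, the probability of error is at most
$$P_{0,w}(L_w\le e^{R\gamma_0})+NMe^{-R\gamma_0}\longrightarrow0.$$
Thus $\Theta$ can be recovered at date $m$ with probability tending to one. Use the estimate in a nearly optimal rule for $V^\Theta$. Since rewards are bounded, $V(\mathcal M^0)\ge V^\Theta-o(1)$.

*The case $t=1$.* Split $L_w$ into $L_w'=L_w\mathbf 1\{L_w\le e^{R\gamma_1}\}$ and a remainder. Under $Q_1$, the variables $L_w'$ are independent and have variance at most $e^{R\gamma_1}$. The remainder has mean $P_{1,w}(L_w>e^{R\gamma_1})$. Hence
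$$E_{Q_1}\Big|\frac1M\sum_{l=1}^ML_{(\theta,l)}-1\Big|\le\sqrt{\frac{e^{R\gamma_1}}M}+2P_{1,w}(L_w>e^{R\gamma_1})\longrightarrow0.$$
The average on the left is the density of the array given $\Theta=\theta$. The joint law of the original process and the array is therefore within $o(1)$, in total variation, of a law under which they are independent. Under that law the array only randomizes the stopping rule, which cannot increase the value. Consequently $V(\mathcal M^1)\le V(\mathcal M)+o(1)$. ∎

### VII-C Proof for Proposition 1

The schemes attaining Theorem 2 use only continuous operations and no equality indicators. It remains to transfer the lower bounds.

Take the finite pair from Theorem 2, with densities relative to uniform probability measures. Add to every label an independent uniform coordinate in $[0,1]$, redrawn at each date, and give $y_0$ coordinate zero. Let the coordinate functions of the scheme return these numbers. By Lemma 1, its outputs on the two enlarged models agree. Every function $F$ that it computes is continuous in the added coordinates.

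Number the original states and observations from zero, with $y_0$ numbered zero. For an integer $J$, define
$$\xi_J(u)=\lfloor J|\mathcal X|u\rfloor\bmod|\mathcal X|,\qquad \zeta_J(v)=\lfloor J|\mathcal Y|v\rfloor\bmod|\mathcal Y|.$$
Composing the data with these maps gives models $\mathcal M_J^t$ on $[0,1]$, with initial observation zero. Their values equal $V(\mathcal M^t)$, since positions within the preimages are independent noise.

As $J\to\infty$, each function computed in $\mathcal M_J^t$ differs uniformly by $o(1)$ from the corresponding $F$, evaluated at the points $(u,\xi_J(u))$ and $(v,\zeta_J(v))$. This follows by induction. It is exact for the initial functions, and continuous operations preserve it because all the functions are uniformly bounded. For integrals and suprema, use the uniform continuity of $F$ and the fact that each interval $[l/J,(l+1)/J)$ represents all the finite states, or all the finite observations, with equal weight.

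The outputs on $\mathcal M_J^0$ and $\mathcal M_J^1$ thus have the same limit, which gives both lower bounds. ∎

### VII-D Proof for Theorem 3

(a) Use one block, with $p=r+1$ and $m=s+1$. A state has a label $(j,i)$, where $1\le j\le m$ and $0\le i\le p$. It selects row $i$ if $i\ge1$, and no row otherwise. There are $m(1+p2^{m-1})=n$ states.

Start at label $(m,1)$ with a uniform share. When $j<m$, increase $j$ and keep the row and share. When $j=m$, begin a new round at $j=1$. In that round, choose $i=0$ with probability $\delta$, and otherwise choose a uniform row and share. Each observation is a reading of the current column. The reward is $\mathbf 1\{j=m,\ i=0\}$. This is a parity pair, and its rounds are independent.

By (4), the conditional expected reward at the end of a round is
$$\frac{\delta}{\delta+(1-\delta)2B/p}.$$
At all other dates it is zero. If $t=1$, then $B\ge1$, so
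$$V(\mathcal M^1)\le\delta(r+1)/2.$$
If $t=0$, then by (5) each round has $B=0$ with probability $\delta2^{-r}$, and stopping after such a round earns one. Hence
$$V(\mathcal M^0)\ge1-(1-\delta2^{-r})^R.$$
Apply Lemma 1. Letting $\delta\to0$ gives the factor. Taking $\delta=2\varepsilon/(r+1)$ gives $V(\mathcal M^1)\le\varepsilon$ and, for the stated $R$, $V(\mathcal M^0)\ge1-\varepsilon$.

(b) Choose a finite grid in the probability simplex with $\ell^1$ covering radius at most $\varepsilon/(T+1)$. For a nonnegative vector $v\ne0$, let $[v]$ be a nearest grid point to $v/|v|_1$, with ties broken in a fixed order. Choose $[0]$ arbitrarily.

Use state variables $\mathbf x=(x_1,\dots,x_n)$. For every grid point $b$, set $W_{T+1}^b=0$ and
$$W_k^b(\mathbf x,y)=\max\Big\{\sum_ib_ig_k(x_i,y),\ \int|v|_1\,W_{k+1}^{[v]}(\mathbf x,y')\,dy'\Big\},$$
where $v_j=q(y'\mid x_j,y)\sum_ib_if(x_j\mid x_i)$. The integrand is a Borel function of finitely many earlier functions, as Definition 1 requires.

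When the $x_i$ are distinct, this is the belief recursion with rounding. The true value function is a supremum of linear functions with coefficients in $[0,1]$, so it is $1$-Lipschitz in $\ell^1$. The $T$ updates and the rounding of the initial belief therefore cost at most $\varepsilon$ in total. Evaluate $W_0$ at $y_0$ and the rounded vector $(b_0(x_i))_i$. Multiply by the indicator that the $x_i$ are distinct, and maximize over $\mathbf x$. ∎

### VII-E Proof for Theorem 4

*Lower bound.* Use one block, $m=s+1$ and an even $p\in\{r+1,r+2\}$. Put $\kappa=\min\{1,\Lambda-1\}$. The state is constant in time. It consists of a bit $\theta$, a row $i$ and a share $a$, all independent and uniform, and its label is $(\theta,i)$.

The reference law for an observation chooses a uniform column $j$ and then uniform bits $c$ satisfying (2). The initial observation is an additional point of measure zero. Set
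$$q(j,c\mid\theta,i,a)=1+\kappa(-1)^{c_i+a_j+\theta\mathbf 1\{j=1\}}.$$
Let $g_m=\mathbf 1\{\theta=0\}$ and $g_{m+1}=\mathbf 1\{\theta=1\}$, and let all other rewards vanish. This is a parity pair with $q\le\Lambda$. The only relevant decision is at date $m$, so
$$V(\mathcal M^t)=\frac12+\frac12\int\big|E[(-1)^\theta\ell_m(X)]\big|\,dy_{1:m}.$$

Expand the product $\ell_m$ over subsets of dates. A term survives averaging over $\theta$ only if column one occurs in it an odd number of times. It survives averaging over $a$ only if all columns occur with the same parity. Hence the expectation vanishes unless the $m$ observed columns are distinct.

The columns are distinct with reference probability $m!/m^m$. The absolute value of the expectation is then $\kappa^m|S|/p$, where $S=\sum_i\epsilon_i$ and $\epsilon_i$ is $-1$ for an odd row and $+1$ for an even row. These signs are uniform subject to $\prod_i\epsilon_i=(-1)^t$. Consequently
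$$|V(\mathcal M^0)-V(\mathcal M^1)|=\frac{m!\,\kappa^m}{m^m\,p}\,\Big|E\Big[|S|\prod_i\epsilon_i\Big]\Big|,$$
where the signs on the right are independent and uniform.

Let $S'=\sum_{i>2}\epsilon_i$, which is even. Averaging $|S|\epsilon_1\epsilon_2$ over the first two signs gives
$$\tfrac14\big(|S'+2|-2|S'|+|S'-2|\big)=\mathbf 1\{S'=0\}.$$
On this event the product of the other signs is constant. The last absolute expectation is therefore $P(S'=0)\ge(2p)^{-1/2}$. Lemma 1 gives the lower bound.

*Upper bound.* Let $X^1,X^2,\dots$ be independent copies of the hidden chain. Call a function of $y_{1:k}$ a *polynomial of degree at most $D$* if it has the form
$$\sum_{d=0}^DE\Big[\alpha_d(X_k^1,\dots,X_k^d,y_k)\prod_{l=1}^d\ell_k(X^l)\Big],$$
where the $\alpha_d$ are bounded functions computed by the formulas of a $(D+1,2)$-scheme.

The function $G_k$ has degree at most one. Linear combinations do not increase the degree. Degrees add under multiplication, by using disjoint copies of the chain. Integration over $y_k$ preserves the degree, since it replaces $\alpha_d$ by
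$$\iint\alpha_d(x_1',\dots,x_d',y')\prod_{l=1}^dq(y'\mid x_l',y)f(x_l'\mid x_l)\,d\mathbf x'\,dy'.$$
To compute this with $d+1$ state variables, first multiply by all the factors $q$. Then introduce $x_l$ and integrate out $x_l'$, one index at a time. At date zero, integration against copies of $b_0$ turns a polynomial into the output of a $(D+1,2)$-scheme.

We claim that for every $D\ge1$, the function $U_k$ in (1) has a polynomial approximation of degree at most $D$ with uniform error at most
$$c_k(\log_22D)^{2(T-k)}/D.\tag{6}$$
The formulas and the constant $c_k$ are the same for all models in the class. The claim is immediate for $k=T$.

Assume it for $k+1$, and put $C_k=\int U_{k+1}\,dy_{k+1}$. Both $G_k$ and $C_k$ lie in $[0,\Lambda^T]$. Fix $J\ge0$ and set
$$H=\max\{c_{k+1},\Lambda^T\}(J+1)^{2(T-k-1)}.$$
For $0\le j\le J$, integration gives a polynomial $P_j$ of degree at most $2^j$ with $|P_j-C_k|\le H2^{-j}$. The polynomials
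$$u_0=\frac{P_0-G_k}{3H},\qquad u_j=\frac{2^j(P_j-P_{j-1})}{3H}\quad(1\le j\le J)$$
take values in $[-1,1]$. With $\psi(u)=(\sum_j2^{-j}u_j)^+$, we have
$$\max\{G_k,P_J\}=G_k+3H\psi(u).$$

We use Jackson's kernels [5, Chapter 7]. For each integer $d\ge1$, there is an even, nonnegative trigonometric polynomial of degree at most $d$, with integral one and first absolute moment at most $c'/d$ on $[-\pi,\pi]$. The constant $c'$ is absolute.

Substitute $u_j=\cos\vartheta_j$ and convolve in coordinate $j$ with the kernel for $d=2^{J-j}$. The function $\psi$ is $2^{-j}$-Lipschitz in that coordinate. We obtain an algebraic polynomial $\Psi$, of degree at most $2^{J-j}$ in $u_j$, with
$$|\Psi-\psi|\le c'(J+1)2^{-J}\quad\text{on }[-1,1]^{J+1}.$$
Thus $G_k+3H\Psi(u)$ has degree at most $(J+1)2^J$. It differs from $U_k$ by at most $H2^{-J}(1+3c'(J+1))$.

Choose the largest $J$ with $(J+1)2^J\le D$. Then $2^{-J}\le4(J+1)/D$ and $J+1\le\log_22D$, which proves (6). Taking $k=0$ and $D=r-1$ completes the proof. ∎

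## References

[1] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.

[2] A. Atserias and A. Dawar. Definable inapproximability: New challenges for Duplicator. *Journal of Logic and Computation*, 29(8):1185–1210, 2019.

[3] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[4] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[6] F. Geerts and J. L. Reutter. Expressiveness and approximation properties of graph neural networks. *International Conference on Learning Representations*, 2022.

[7] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

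[8] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 13:33–94, 2000.

[9] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1):1–19, 1996.

[10] M. Krale, W. Koops, S. Junges, T. D. Simão, and N. Jansen. Tighter value-function approximations for POMDPs. *International Conference on Autonomous Agents and Multiagent Systems*, 2025.

[11] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1):162–175, 1991.

[12] M. Ludkovski. A simulation approach to optimal stopping under partial information. *Stochastic Processes and their Applications*, 119(12), 2009.

[13] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14:83–103, 2001.

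[14] H. Pham, W. Runggaldier, and A. Sellami. Approximation by quantization of the filter process and applications to optimal stopping problems under partial observation. *Monte Carlo Methods and Applications*, 11(1):57–81, 2005.

[15] Y. Sun, G. Wang, and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

[16] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

[17] E. Zhou. Optimal stopping under partial observation: Near-value iteration. *IEEE Transactions on Automatic Control*, 58(2):500–506, 2013.
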